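\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\begin{document}

\title{A Short Proof and a Correction of the Convergence Bound for Adaptive Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Decentralized Federated Learning (DFL), devices with unequal resources may take unequal numbers of local steps between aggregations. The main theorem of Yan and Li (arXiv:2403.20075, Theorem 1) bounds the resulting loss by an aggregation term, an initial-error term and a noise term. In this paper, we simplify its proof and correct its statement. The printed inequality is false, even for two devices with the same quadratic loss, because the last step of its derivation removes discount factors from terms that can be negative. We prove the bound with these factors kept, under fewer assumptions and with a smaller noise term. The printed inequality follows whenever that last step is valid. The proof follows a single potential, which no local step increases and which each aggregation changes by a known amount. It needs no auxiliary lemma, geometric series or nested recursion. Two exactly solvable examples show that a correction is necessary, and one of them attains the new bound.
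\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning trains a shared model by alternating local Stochastic Gradient Descent (SGD) with parameter averaging \cite{fl}. In Decentralized Federated Learning (DFL), the devices compute the average among themselves, and each must divide its budget between computation and communication \cite{liu}. Convergence bounds are the usual guide for this division.

Local SGD has been analyzed by controlling the drift of the local models from their mean \cite{stich,khaled}. Other works let the number of local steps vary across devices \cite{nova}, across iterations \cite{qin}, or across both in combination with gradient tracking \cite{spod}. Yan and Li \cite{yl} take a different route. Their Theorem 1 allows an arbitrary schedule of local steps and keeps the change of loss caused by aggregation as an explicit term. Their convergence rate and their resource allocation problem are both derived from this theorem.

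The only earlier proof of it that we know of occupies Appendices A, E and F of \cite{yl}. It derives a one-step estimate from two lemmas, sums a geometric series inside each iteration, and expands a second recursion across iterations. Finally, it replaces the weights of the aggregation terms by one. This last step is unjustified, since averaging can lower the loss.

Our tools are classical. The one-step estimate, which is also the starting point of \cite{yl}, rests on Polyak's inequality \cite{polyak,karimi}. Subtracting the noise floor to make it a contraction is the argument of Bottou, Curtis and Nocedal \cite[Theorem 4.6]{bcn}. Time-weighted potentials are surveyed by Bansal and Gupta \cite{bg}. What we add is the observation that a weight counting the \emph{remaining local steps} lets one potential run through all aggregations. The contributions are as follows.

\begin{itemize}
\item We prove the corrected bound from the definitions in three displayed formulas. It holds for each device separately and for every schedule and learning rate allowed in \cite{yl}. It implies the inequality reached in \cite{yl} just before the faulty step.

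\item We show that the printed inequality is false. Hence we do \emph{not} prove it unconditionally. We prove it in every case in which the faulty step is valid.

\item We remove the schedule-dependent part of the noise term. This part, which \cite{yl} minimizes to allocate local steps, is slack introduced by the two-level recursion.
\end{itemize}

Section II describes the model and recalls the bound of \cite{yl}. Section III states the results, and Section IV relates them to the allocation of local steps. Section V evaluates two examples, and Section VI concludes. The proofs are in the appendices.

\section{System Model and Problem Formulation}

\subsection{DFL With Adaptive Local Training}
There are $N$ devices. Device $i$ has a parameter vector $\mathbf{w}_i\in\mathbb{R}^k$ and a loss $F_i$ with minimizer $\mathbf{w}_i^*$. As in \cite{yl}, the stacked vector $\mathbf{w}=(\mathbf{w}_1,\dots,\mathbf{w}_N)$ has the global loss
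\begin{equation}
F(\mathbf{w})=\frac1N\sum_{i=1}^N F_i(\mathbf{w}_i),
\end{equation}
and $\mathbf{w}^*=(\mathbf{w}_1^*,\dots,\mathbf{w}_N^*)$.

The initial vectors $\mathbf{w}_{i,1}$ and the step counts $\tau_{i,t}$ are fixed in advance. In iteration $t=1,\dots,T-1$, device $i$ starts at $\mathbf{w}_{i,t}$ and performs $\tau_{i,t}$ local steps
\begin{equation}
\mathbf{x}\leftarrow\mathbf{x}-\eta\mathbf{g},
\end{equation}
where $\eta>0$ and $\mathbf{g}$ is a fresh stochastic gradient of $F_i$ at $\mathbf{x}$. The result is denoted by $\tilde{\mathbf{w}}_{i,t+1}$. Aggregation then sets
\begin{equation}
\label{avg}
\mathbf{w}_{i,t+1}=\frac1N\sum_{j=1}^N\tilde{\mathbf{w}}_{j,t+1}.
\end{equation}
From now on, $\mathbf{w}_t$ and $\tilde{\mathbf{w}}_t$ denote the stacked vectors at time $t$. No aggregation precedes the first iteration, so $\tilde{\mathbf{w}}_{i,1}=\mathbf{w}_{i,1}$.

\subsection{Problem Formulation}
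Let $m$, $M$ and $\sigma$ be the strong convexity, smoothness and variance constants of Section III-A. Define
\begin{equation}
q\triangleq1-m\eta,\quad
B\triangleq\frac{\sigma M\eta}{2m},\quad
\rho_{i,t}\triangleq q^{\sum_{s=t}^{T-1}\tau_{i,s}},
\end{equation}
with $0^0=1$, so that $\rho_{i,T}=1$. The effect of an aggregation on device $i$ is
\begin{equation}
d_{i,t}\triangleq\mathbb{E}[F_i(\mathbf{w}_{i,t})-F_i(\tilde{\mathbf{w}}_{i,t})],
\end{equation}
and $d_{i,1}=0$. For $\eta\le\min\{1/M,1\}$, Theorem 1 of \cite{yl} asserts that
\begin{equation}
\label{printed}
\begin{aligned}
\mathbb{E}[F(\mathbf{w}_T)]-F(\mathbf{w}^*)
&\le\sum_{t=1}^T\mathbb{E}[F(\mathbf{w}_t)-F(\tilde{\mathbf{w}}_t)]\\
&\quad+A_1+A_2,
\end{aligned}
\end{equation}
where the sum equals $\frac1N\sum_{i,t}d_{i,t}$, and
\begin{align}
A_1&=\frac1N\sum_{i=1}^N\rho_{i,1}\big(F_i(\mathbf{w}_{i,1})-F_i(\mathbf{w}_i^*)\big),\\
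A_2&=B+\frac BN\sum_{i=1}^N\sum_{j=1}^{T-1}\rho_{i,j}.\label{A2}
\end{align}
We have supplied the expectation on the left of \eqref{printed}, which is implicit in \cite{yl}. We have also read the exponent $\sum_{t=j}^{T-1}\tau_{i,j}$ printed in $A_2$ as $\sum_{t=j}^{T-1}\tau_{i,t}$, in agreement with \cite[(31)]{yl}. The results of Section III hold under either reading of that exponent. Our task is to find the valid form of \eqref{printed} and to prove it directly.

\section{Convergence Analysis of DFL}

\subsection{Preliminaries}

\subsubsection*{Assumption 1}
\textit{Each $F_i$ is $m$-strongly convex and $M$-smooth, where $0<m\le M$. Thus, for all $\mathbf{x}$ and $\mathbf{u}$,}
\begin{equation}
\label{as1}
\frac m2\|\mathbf{u}\|^2\le F_i(\mathbf{x}{+}\mathbf{u})-F_i(\mathbf{x})-\nabla F_i(\mathbf{x})^{\top}\mathbf{u}\le\frac M2\|\mathbf{u}\|^2.
\end{equation}

\subsubsection*{Assumption 2}
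\textit{Let $\mathbb{E}'$ denote expectation conditioned on the history before a local step. The stochastic gradient used in that step satisfies}
\begin{equation}
\label{as2}
\mathbb{E}'[\mathbf{g}]=\nabla F_i(\mathbf{x}),\qquad
\mathbb{E}'\big[\|\mathbf{g}-\nabla F_i(\mathbf{x})\|^2\big]\le\sigma.
\end{equation}

Both assumptions are made in \cite{yl}. Under them, gradients grow at most linearly and the iterates have finite second moments, so all expectations below are finite.

\textit{Remark 1: In \cite{yl}, the second moment of $\mathbf{g}$ and the divergence between local and global gradients are also assumed to be bounded. We need neither condition. On all of $\mathbb{R}^k$, the first one contradicts strong convexity \cite{nguyen} and would make the theorem vacuous. These conditions must therefore be read on a region containing the iterates, and our counterexamples satisfy both in this sense.}

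\subsection{Convergence Bound}
The valid bound discounts each aggregation by the local steps that follow it.

\textit{Theorem 1: Under Assumptions 1 and 2, if $\eta\le1/M$, then for every schedule, every $T\ge1$ and every device $i$,}
\begin{equation}
\label{main}
\begin{aligned}
\mathbb{E}&[F_i(\mathbf{w}_{i,T})]-F_i(\mathbf{w}_i^*)
\le\underbrace{\sum_{t=1}^T\rho_{i,t}d_{i,t}}_{\text{aggregation}}\\
&+\underbrace{\rho_{i,1}\big(F_i(\mathbf{w}_{i,1})-F_i(\mathbf{w}_i^*)\big)}_{\text{initial error}}
+\underbrace{(1-\rho_{i,1})B}_{\text{noise}}.
\end{aligned}
\end{equation}

\textit{Proof: See Appendix A.}\hfill$\square$

The penultimate bound in the chain \cite[(42)]{yl} has the same aggregation and initial-error terms as \eqref{main}. Its noise term is $B(1+\sum_{j<T}\rho_{i,j})$ in place of $(1-\rho_{i,1})B$, so Theorem 1 implies it. Averaging over the devices gives the global statements.

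\textit{Corollary 1: Under the conditions of Theorem 1,}
\begin{equation}
\label{global}
\mathbb{E}[F(\mathbf{w}_T)]-F(\mathbf{w}^*)\le\frac1N\sum_{i=1}^N\sum_{t=1}^T\rho_{i,t}d_{i,t}+A_1+B.
\end{equation}
\textit{Moreover, the following hold, even with $A_2$ lowered to $B$.}
\begin{itemize}
\item[(a)] \textit{Inequality \eqref{printed} is always true if its aggregation term is replaced by $\frac1N\sum_{i,t}\max\{d_{i,t},0\}$.}
\item[(b)] \textit{Inequality \eqref{printed} is true as it stands whenever}
\begin{equation}
\label{cond}
\sum_{i=1}^N\sum_{t=1}^T\rho_{i,t}d_{i,t}\le\sum_{i=1}^N\sum_{t=1}^Td_{i,t},
\end{equation}
\textit{and in particular whenever all $d_{i,t}\ge0$.}
\end{itemize}

\textit{Proof:} Average \eqref{main} over $i$, and use $0\le\rho_{i,t}\le1$ and $0\le B\le A_2$.\hfill$\square$

Condition \eqref{cond} is exactly the last step of \cite[(42)]{yl}, summed over the devices. Corollary 1 thus covers every instance for which the original argument is valid. The next result shows that the condition cannot simply be dropped.

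\textit{Proposition 1: Inequality \eqref{printed} is false in general. With two devices sharing one quadratic loss, and with all iterates in $[-1,1]$, it fails}
\begin{itemize}
\item[(a)] \textit{for exact gradients and $T=3$, even if each global term $\mathbb{E}[F(\mathbf{w}_t)-F(\tilde{\mathbf{w}}_t)]$ is replaced by its positive part;}
\item[(b)] \textit{for noisy gradients, all $\tau_{i,t}=1$ and every $T\ge3$.}
\end{itemize}

\textit{Proof: See Appendix B.}\hfill$\square$

Part (a) explains why the positive parts in Corollary 1(a) are taken device by device.

\textit{Remark 2: Appendix A never uses \eqref{avg}. Theorem 1 therefore holds for any aggregation rule with square-integrable output, including inexact gossip. The proof does not use the optimality of $\mathbf{w}_i^*$ either, so $\mathbf{w}^*$ may equally be the optimum under the consensus constraint. Strong convexity enters only through the resulting inequality in \eqref{pl}, so smooth non-convex losses satisfying the Polyak--\L{}ojasiewicz condition \cite{karimi} are covered. So are the regularized losses of \cite[Remark 2]{yl}, which are strongly convex.}

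\textit{Remark 3: For $N=1$, all $d_{i,t}$ vanish, and \eqref{main} is the classical fixed-step bound for unbiased SGD \cite[Theorem 4.6]{bcn}. Every proof of Theorem 1 must therefore establish that bound. Appendix A does so from the definitions, and needs only one further sentence to handle all devices, schedules and aggregations.}

\section{Implications for Algorithm Design}
In \cite[(31)]{yl}, device $i$ distributes a fixed number of local steps so as to minimize $\sum_{j<T}\rho_{i,j}$, the schedule-dependent part of \eqref{A2}. This sum appears because the geometric series of every iteration is rounded up to $B$, so that the noise floor is charged once per iteration. Theorem 1 charges it once in total, and the sum disappears.

For a fixed total $\sum_t\tau_{i,t}$, the right side of \eqref{main} depends on the schedule only through the aggregation term. This is as expected: with one device, regrouping the same SGD steps into different iterations does not change the output, although it changes $A_2$. An increasing schedule may still perform well, as the experiments of \cite{yl} indicate, but an explanation based on \eqref{main} has to come from the terms $\rho_{i,t}d_{i,t}$. The estimate in \cite[Theorem 2]{yl} concerns their undiscounted sum, and we neither use nor verify it.

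\section{Numerical Results}

\subsection{System Setup}
We use two examples with $N=2$, $k=1$, $m=M=1$, $w_{1,1}=w_{2,1}=1$ and $w_1^*=w_2^*=0$.

\textit{Example 1 (exact gradients):} Let $F_1(x)=F_2(x)=x^2/2$, $\sigma=0$, $\eta=1/2$ and $T=3$. The schedules are $(\tau_{1,1},\tau_{1,2})=(8,1)$ and $(\tau_{2,1},\tau_{2,2})=(1,8)$.

\textit{Example 2 (noisy gradients):} Each step draws an independent uniform sign $\xi$ and uses the sample loss $(x-\xi)^2/2$. Then $F_1(x)=F_2(x)=(x^2+1)/2$, $g=x-\xi$ and $\sigma=1$. Let $\eta=1$ and all $\tau_{i,t}=1$.

\subsection{Results and Discussions}
Table I compares the true gap with the right side of \eqref{printed} and with the device average of the right side of \eqref{main}. The entries are evaluated from the explicit iterates in Appendix B, and those of Example 1 are rounded. In both examples, the printed bound is negative, although the gap is nonnegative on every sample path. Example 2 attains \eqref{main}, so the constant in $B$ cannot be lowered in general.

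\begin{table}[!t]
\caption{The expected gap and the two bounds}
\centering
\begin{tabular}{c|c|c|c}
\hline
 & True gap & Printed bound & Theorem 1\\
\hline
Example 1, $T=3$ & $0.00201$ & $-0.03174$ & $0.00677$\\
Example 2, $T=4$ & $1/4$ & $-1/4$ & $1/4$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
We have shown that the convergence bound of \cite{yl} is false as printed, and that it becomes true once its aggregation terms keep their discount factors. A single potential proves the corrected bound for every device and schedule, and gives the printed bound whenever the original derivation is valid. The same argument reduces the noise term to that of ordinary SGD, which leaves aggregation as the only part of the bound affected by the ordering of local steps.

\appendices

\section{Proof of Theorem 1}
Fix $i$ and let $V(\mathbf{x})=F_i(\mathbf{x})-F_i(\mathbf{w}_i^*)-B$. Consider a local step from $\mathbf{x}$, and write $\mathbf{p}=\nabla F_i(\mathbf{x})$. The lower bound in \eqref{as1} with $\mathbf{u}=\mathbf{w}_i^*-\mathbf{x}$, followed by $\|\mathbf{p}+m\mathbf{u}\|^2\ge0$, gives
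\begin{equation}
\label{pl}
V(\mathbf{x})+B\le-\mathbf{p}^{\top}\mathbf{u}-\frac m2\|\mathbf{u}\|^2\le\frac{\|\mathbf{p}\|^2}{2m}.
\end{equation}
The upper bound in \eqref{as1} together with \eqref{as2}, then $M\eta\le1$, and then \eqref{pl} give
\begin{equation}
\label{step}
\begin{aligned}
\mathbb{E}'[V(\mathbf{x}-\eta\mathbf{g})]
&\le V(\mathbf{x})-\eta\|\mathbf{p}\|^2+\frac{M\eta^2}{2}\big(\|\mathbf{p}\|^2+\sigma\big)\\
&\le V(\mathbf{x})-m\eta\Big(\frac{\|\mathbf{p}\|^2}{2m}-B\Big)\le qV(\mathbf{x}).
\end{aligned}
\end{equation}

Now follow the potential $\Phi=q^{r}\,\mathbb{E}[V(\mathbf{x})]$, where $\mathbf{x}$ is the current vector of device $i$ and $r$ is the number of local steps it has left in the whole run. A local step lowers $r$ by one, so by \eqref{step} and $q\ge0$ it does not increase $\Phi$. The aggregation $\tilde{\mathbf{w}}_{i,t}\mapsto\mathbf{w}_{i,t}$ leaves $r$ unchanged and adds exactly $\rho_{i,t}d_{i,t}$ to $\Phi$. Comparing the final and initial values of $\Phi$ yields
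\begin{equation}
\mathbb{E}[V(\mathbf{w}_{i,T})]\le\rho_{i,1}V(\mathbf{w}_{i,1})+\sum_{t=1}^T\rho_{i,t}d_{i,t},
\end{equation}
which is \eqref{main}.\hfill$\square$

\section{Proof of Proposition 1}
We use the examples of Section V-A. Both satisfy Assumptions 1 and 2 and $\eta\le\min\{1/M,1\}$. As computed below, their iterates stay in $[-1,1]$. All true and stochastic gradients are bounded there, so the conditions in Remark 1 hold as well.

(a) In Example 1, a local step halves the parameter. Each iteration therefore multiplies the common parameter by $c=(2^{-1}+2^{-8})/2>1/4$, and
\begin{equation}
F(\mathbf{w}_3)-F(\mathbf{w}^*)=c^4/2>2^{-9}.
\end{equation}
Each device takes nine steps, so $A_1=2^{-9}\cdot\frac12=2^{-10}$, while $A_2=0$. Since the two losses are equal and convex, $F(\mathbf{w}_t)\le F(\tilde{\mathbf{w}}_t)$ for every $t$. Hence the right side of \eqref{printed} is at most $2^{-10}$, with or without positive parts.

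(b) In Example 2, a local step moves the parameter to the sampled sign. For $t\ge2$, the two local parameters are thus independent uniform signs, and their average has second moment $1/2$. It follows that
\begin{equation}
\mathbb{E}[F(\mathbf{w}_t)]-F(\mathbf{w}^*)=\tfrac14,\qquad
d_{i,t}=\tfrac14-\tfrac12=-\tfrac14.
\end{equation}
Since $q=0$, we have $A_1=0$ and $A_2=B=1/2$. The right side of \eqref{printed} is therefore $(3-T)/4$, which is less than $1/4$ for every $T\ge3$. By contrast, the right side of \eqref{main} is $d_{i,T}+B=1/4$.\hfill$\square$

\end{document}
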